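\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\kern-.25ex|\kern-.25ex| #1 |\kern-.25ex|\kern-.25ex|}
\newcommand{\ve}{\varepsilon}
\newcommand{\es}{\varepsilon_{\mathrm{stat}}}
\newcommand{\ec}{\varepsilon_{\mathrm{comp}}}
\newcommand{\hs}{\eta_{\mathrm{stat}}}
\newcommand{\hc}{\eta_{\mathrm{comp}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

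\title{Population clustering with adversarial genotyping errors:\\ statistical and low-degree thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to partition $n$ individuals from two populations, using $p$ binary markers of average quality $\gamma$, after an adversary has changed a fraction $\ve$ of the $np$ genotypes. Our main results concern a symmetric model: labels are uniform, allele frequencies are $(1\pm m_j)/2$ with i.i.d.\ symmetric effects $m_j=O(\sqrt\gamma)$ of known law, $\gamma\ge n^{-O(1)}$, and the signal-to-noise ratio $s^2=\min\{p\gamma,np\gamma^2\}$ exceeds a large constant. We identify two explicit error rates,
\[
\es\asymp\min\{\gamma\sqrt n,\sqrt\gamma\}\qquad\text{and}\qquad \ec\asymp\es\big/\sqrt{\log(e+1/(n\gamma))}.
\]
Fix $\zeta,\delta>0$. For $\ve\le(1-\zeta)\ec$, a bounded number of semidefinite programs, alternating with a filter on individual entries, achieves partial recovery. For $\ve\ge(1+\zeta)\ec$, $n$ even and $n\gamma=O(1)$, an adversary defeats all tests of degree up to $n^{1-\delta}/s^2$ in the markers, which is evidence that the constant in $\ec$ cannot be improved efficiently. Without computational constraints, and as $\gamma\to0$, the threshold is exactly $\es$ when $n\gamma$ is bounded below, and is within a constant factor of $\es$ otherwise. For unknown allele frequencies and unequal but comparable cluster sizes, a single semidefinite program tolerates errors of order $\ec$, under the same bound on effects and a bound on the variance discrepancy.
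\end{abstract}

\section{Introduction}
\label{sec:intro}
A basic task in population genetics is to sort $n$ individuals into their two populations of origin from $p$ markers, each of which carries very little information. Write $p\gamma$ for the squared Euclidean distance between the two vectors of allele frequencies, so that $\gamma$ is the average quality of a marker. A line of work running from \cite{CHRZ07,BCFZ09} to \cite{GV19,Zhou23,Zhou24} shows that partial recovery is possible in polynomial time once
\begin{equation}\label{eq:snr}
s^2:=p\gamma\wedge np\gamma^2
\end{equation}
exceeds a constant.

These results assume that the genotypes are recorded correctly. When $\gamma$ is small, the signal in one entry may be far smaller than the error rate, and errors need not be independent of ancestry. We therefore ask how accurate the data have to be. Given just enough markers, what fraction of the entries may be wrong?

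\noindent{\bf The model.}
We code alleles by $\pm1$. The membership vector $u$ is uniform on $\{-1,1\}^n$. The effects $m_1,\dots,m_p$ are i.i.d.\ and independent of $u$. Given $u$ and $m$, the clean matrix $X^0\in\{-1,1\}^{n\times p}$ has independent entries with
\begin{equation}\label{eq:model}
\E (X^0_{ij}\mid u,m)=u_im_j .
\end{equation}
The two allele frequencies at marker $j$ are thus $(1\pm m_j)/2$. We fix constants $a,b\ge1$ and assume the following.

\noindent{\bf (A)} The law of $m_j$ is known and symmetric, $\E m_j^2=\gamma$, and $|m_j|\le b\sqrt\gamma\le1/2$. Moreover $\gamma\ge n^{-a}$, $s\ge1$, and $n$ is sufficiently large.

An \emph{$\ve$-adversary} sees $u$, $m$ and $X^0$, and flips at most $\ve np$ entries of its choice. We observe the resulting matrix $X$. An estimate $v\in\{-1,1\}^n$ is judged by its overlap or by its misclassification rate,
\[
\ov(v):=\ip{u,v}^2/n^2,\qquad \err(v):=\tfrac12\big(1-\sqrt{\ov(v)}\big).
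\]
\emph{Partial recovery} means that $\E\ov(v)$ is bounded away from $0$ against every $\ve$-adversary.

\noindent{\bf Estimators and convex relaxation.}
Let $\M:=\{Z\succeq0:\ Z_{ii}=1\ \text{for all } i\in[n]\}$. Let $\rho_\tau$ be the Huber function \cite{Huber64}, equal to $t^2$ for $|t|\le\tau$ and to $2\tau|t|-\tau^2$ otherwise. For $W\in\R^{n\times p}$ with columns $w_j$, put
\begin{equation}\label{eq:F}
F_W(Z):=\frac1p\sum_{j=1}^p\rho_\tau\Big(\sqrt{w_j^TZw_j/n}\Big),\qquad Z\in\M .
\end{equation}
For $\tau=\infty$ this is the max-cut objective $\ip{WW^T,Z}/(np)$. For every $\tau$ it is concave in $Z$.

\subsection{Our approach and contributions}
Each marker has a \emph{contrast}, the normalized difference between its allele counts in the two populations. Population structure makes the contrasts more dispersed than pure noise would, and one flip moves one contrast by $2/\sqrt n$. This suggests two attacks. The adversary can restore the entire null law of the contrasts, at an error rate we call $\es$. Or it can restore only their variance, by clipping the largest ones, at a smaller error rate $\ec$.

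Our main result, Theorem~\ref{thm:main}, says that under (A) and for large $s$, no attack cheaper than clipping by a fixed factor can defeat a certain polynomial-time algorithm. Theorem~\ref{thm:hard} shows that clipping defeats all low-degree tests when $n$ is even, $n\gamma=O(1)$ and $s^2\le n^{1-\Omega(1)}$. Theorem~\ref{thm:stat} shows that the first attack is optimal against unrestricted estimators: exactly when $n\gamma$ is bounded below, and up to a constant otherwise. Theorem~\ref{thm:general} treats unknown allele frequencies, up to constants.

The main difficulty is that the adversary can spend its budget on false structure. Near the threshold, the false structure may be much stronger than what is left of the true one. Discarding suspicious markers is unsafe, since the adversary can make the most informative markers look suspicious. Correcting entries is also unsafe, since a wrong correction adds to the damage. We instead shrink suspicious entries towards zero, which never increases the corruption. Lemma~\ref{lem:mask} shows that shrinkage by the \emph{square} of a suitable score has a negligible effect on the clean data, however the adversary steers that score.

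\subsection{Prior results}
Without errors, Zhou \cite{Zhou24} proves that the max-cut relaxation on centered data misclassifies a fraction $\exp(-cs^2)$ of the individuals, for comparable cluster sizes and under a bound on the variance discrepancy; see also \cite{Zhou23,Zhou24b}. Exponential rates for other estimators appear in \cite{FC18,GV19,Nda22}.

One can insert errors into such analyses through the bound $\norm{X-X^0}_2\le2\sqrt{\ve np}$. The resulting bound on the change in the Gram matrix is below the signal $np\gamma$ only if $\ve\lesssim n\gamma^2\wedge\gamma$. This is the \emph{square} of the threshold $\es$. The quadratic criterion is also fragile in itself: overwriting $C\gamma p$ markers by a false membership vector plants a stronger spike than the true one. At $\gamma=1/n$, this takes a bounded number of errors per marker on average, whereas we tolerate order $\sqrt n$.

\subsection{Related work}
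Entrywise contamination was formalized in \cite{AVYZ09} and studied for mean estimation in \cite{LPRT21}. Low-rank plus sparse methods \cite{CLMW11,KLT17} aim at the whole mean matrix, which cannot be estimated consistently here when $n\gamma=O(1)$. Small adversarial perturbations of all entries are treated for sparse PCA in \cite{dKNS20}, Wasserstein perturbations in \cite{ZJS22}, and an $\ell_1$ criterion for PCA in \cite{MT11}. Robust clustering has been studied with corrupted individuals \cite{DKK19,JYK23}, corrupted edges \cite{MMV16,CPRT22} and corrupted nodes \cite{LM22}. We know of no earlier result giving the tolerable fraction of entries in the present problem, even up to constants.

Several ingredients are borrowed. Iterative filtering, applied to whole samples, is from \cite{DKK19}. The use of a norm penalty to spread a convex solution over all plausible answers is from list decoding \cite{KKK19,RY20}. The Gaussian rounding identities are classical \cite{GW95,AN06}. Hardness by moment matching, and logarithmic gaps in robust estimation, are due to \cite{DKS17}, and on the hypercube to \cite{DKS22}. Our class of tests is that of \cite{BBHLS21}. What is new is the entrywise filter, and the fact that the algorithm and the lower bound meet at the same constant.

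\noindent{\bf Organization.}
Section~\ref{sec:theory} states the results and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:proof} proves Theorem~\ref{thm:main} from two lemmas, which are established in Section~\ref{sec:key}. Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

\noindent{\bf Notation.}
For a matrix, $\norm\cdot_2$, $\norm\cdot_F$ and $\norm\cdot_1$ are the operator, Frobenius and entrywise $\ell_1$ norms, and $\circ$ is the entrywise product. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $a,b$ unless we say otherwise. We set
\[
\theta:=n\gamma,\qquad \omega:=\theta\wedge\sqrt\theta,\qquad\text{so that}\qquad s^2=p\omega^2/n .
\]

\section{Theory}
\label{sec:theory}
\begin{definition}[The two thresholds]\label{def:thr}
Let $S:=n^{-1/2}\sum_iu_iX^0_{i1}$ be the contrast of a clean marker, and let $S_0$ be $n^{-1/2}$ times a sum of $n$ fair signs. Since $\E S^2=1+(n-1)\gamma$, there is a unique $\tau\ge1$ with $\E(S^2\wedge\tau^2)=1$. Put
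\[
\hs:=\E|S|-\E|S_0|,\qquad \hc:=\E(|S|-\tau)_+,\qquad
\es:=\frac{\hs}{2\sqrt n},\qquad \ec:=\frac{\hc}{2\sqrt n}.
\]
\end{definition}
We use this $\tau$ in \eqref{eq:F}, except in Theorem~\ref{thm:general}. By construction,
\begin{equation}\label{eq:dual}
\E\rho_\tau(S)=1+2\tau\hc .
\end{equation}

\begin{lemma}[Size of the thresholds]\label{lem:orders}
Under (A), $|S|$ stochastically dominates $|S_0|$, and
\[
\hs\asymp\omega,\qquad \tau^2\asymp\log(e+1/\theta),\qquad \hc\asymp\omega/\tau,\qquad
\hs-\hc\ge\frac{\E(|S_0|-\tau)_+^2}{2\tau}.
\]
\end{lemma}

\begin{theorem}[Polynomial-time recovery up to $\ec$]\label{thm:main}
Assume (A) and let $\zeta\in(0,1)$. There are $s_0,n_0,c_0>0$, depending only on $\zeta,a,b$, such that the following holds. If $s\ge s_0$, $n\ge n_0$ and
\[
\ve\le(1-\zeta)\,\ec,
\]
then against every $\ve$-adversary the algorithm of Section~\ref{sec:alg} returns $v$ with $\E\ov(v)\ge c_0$. The algorithm solves $O(\zeta^{-2})$ semidefinite programs of size polynomial in $n$ and $p$.
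\end{theorem}

For the converse, let $\mathcal L_D$ be the linear span of all functions of $X$ that depend on at most $D$ markers. The dependence on those markers is arbitrary. Thus $\mathcal L_D$ contains all polynomials of degree $D$, even after each marker has been transformed or reweighted. Let $Q$ be the uniform law on $\{-1,1\}^{n\times p}$.

\begin{theorem}[Low-degree lower bound above $\ec$]\label{thm:hard}
Assume (A). Fix $\zeta,\delta\in(0,1)$ and $\theta_1<\infty$, and let $n\to\infty$ through even values with $\theta\le\theta_1$. There is a randomized corruption rule, applied independently to each marker, whose output law $P$ has the following properties.
\begin{enumerate}
\item[(a)] The rule flips at most $(1+\zeta)\ec np$ entries with probability $1-O(1/n)$.
\item[(b)] If $Ds^2\le n^{1-\delta}$, then $|\E_Pf-\E_Qf|\le o(1)\sqrt{\Var_Qf}$, uniformly over $f\in\mathcal L_D$.
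\item[(c)] Two calls to any estimator with $\E_P\ov(v)\ge c>0$ distinguish $P$ from $Q$, on $2p$ markers, with advantage bounded away from $0$.
\end{enumerate}
\end{theorem}
Theorem~\ref{thm:hard} is unconditional. Reading it as a statement about all efficient algorithms relies on the low-degree heuristic \cite{Hop18,BBHLS21}, which we do not prove.

\begin{theorem}[The statistical threshold]\label{thm:stat}
Assume (A) and let $\zeta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\ve\ge(1+\zeta)\es$, there is an $\ve$-adversary against which every estimator satisfies
\[
\E\ov(v)\le\frac1n+\frac{C(\gamma+1/n)}{\zeta^2s^2}.
\]
\item[(b)] Let $\theta_0>0$. There are $s_0,n_0,c_0>0$, depending only on $\zeta,\theta_0,a,b$, such that the following holds. If $\theta\ge\theta_0$, $s\ge s_0$, $n\ge n_0$ and $\ve\le(1-\zeta)\es$, then an exponential-time estimator has $\E\ov(v)\ge c_0$ against every $\ve$-adversary.
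\item[(c)] For every $\theta$ and every $\ve$-adversary, a maximizer $v$ of $\norm{X^Tv}_1$ over $\{-1,1\}^n$ satisfies $\E\err(v)\le C(\ve/\es+1/s)$.
\end{enumerate}
\end{theorem}

\noindent{\bf The gap between the thresholds.}
Neither threshold depends on $p$. In particular, no number of markers helps above $\es$. There are three regimes.
\begin{itemize}
\item If $n\gamma\to\infty$, then $\hs$ and $\hc$ both equal $\E|S|-O(1)$, so $\ec/\es\to1$. Our algorithm is then asymptotically optimal among all estimators.
\item If $n\gamma\asymp1$, then $\es/\ec$ is bounded and bounded away from $1$. For example, take $m_j=\pm n^{-1/2}$. Then $|S|$ converges in law to $|N(1,1)|$, which gives $\es\approx0.184/\sqrt n$ and $\ec\approx0.134/\sqrt n$.
\item If $n\gamma\to0$, then $\es/\ec\asymp\sqrt{\log(1/(n\gamma))}$ diverges.
\end{itemize}

\noindent{\bf Unknown allele frequencies.}
For the last result we drop \eqref{eq:model} and (A). Let $u$ be fixed, with both clusters of size at least $w_0n$. Let $X^0\in[0,1]^{n\times p}$ have independent entries, where rows in cluster $g$ have mean $\mu^{(g)}$ and total variance $V_g$. Define $p\gamma=\norm{\mu^{(1)}-\mu^{(2)}}_2^2$. The adversary replaces at most $\ve np$ entries by numbers in $[0,1]$. Following \cite{Zhou24}, we center the data, $Y:=(I-\one\one^T/n)X$, and compensate for the centering:
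\begin{equation}\label{eq:hsdp}
\text{maximize}\quad F_Y(Z)+\frac{\hat V}{n^2p}\,\one^TZ\one\quad\text{subject to}\quad Z\in\M,
\qquad\text{where } \hat V:=\frac{\norm Y_F^2}{n-1}.
\end{equation}

\begin{theorem}\label{thm:general}
Suppose $\max_j|\mu^{(1)}_j-\mu^{(2)}_j|\le b\sqrt\gamma$. Let $\alpha\in(0,1)$ and take $\tau=b\sqrt\theta+\sqrt{\log(e+1/(\alpha\theta))}$. Let $v$ be the sign pattern of a leading eigenvector of a solution of \eqref{eq:hsdp}. Then, with $C$ depending only on $w_0$,
\[
\E\err(v)\le C\Big(\alpha+\frac1s+\frac1n+\frac{|V_1-V_2|}{np\gamma}+\frac{\ve\tau}{\gamma\sqrt n}\Big).
\]
\end{theorem}
For fixed $\alpha$, the quantity $\gamma\sqrt n/\tau$ has the same order as $\ec$. The term in $|V_1-V_2|$ is the bias controlled by assumption (A2) of \cite{Zhou24}.

\section{The Huber criterion and the entrywise filter}
\label{sec:alg}
For $W\in\R^{n\times p}$, define the norm
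\[
\tn W:=\sup\ \frac1{p\sqrt n}\sum_{j=1}^p\Big\|\sum_{i=1}^nW_{ij}v_i\Big\|_2,
\]
where the supremum is over unit vectors $v_1,\dots,v_n$ in any Euclidean space. Each $Z\in\M$ is the Gram matrix of such vectors, and $\rho_\tau$ is $2\tau$-Lipschitz. Hence
\begin{equation}\label{eq:lip}
|F_W(Z)-F_{W'}(Z)|\le2\tau\tn{W-W'},\qquad \tn W\le\frac{\norm W_1}{p\sqrt n}.
\end{equation}
By \eqref{eq:dual} and \eqref{eq:lip}, an adversary below $\ec$ cannot bring the value of the true partition down to the null value $1$. It can, however, give a larger value to other matrices, for instance by planting many small false groups. The filter removes competitors of the following kind.

\begin{definition}
Unit vectors $y_1,\dots,y_n$ are \emph{$\beta$-diffuse} if their Gram matrix $Z$ satisfies $\norm Z_F^2\le\beta n^2$. In that case, for every $z$ with $\norm z_2\le1$,
\begin{equation}\label{eq:diffuse}
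\sum_i\ip{y_i,z}^2\le\norm Z_2\le\sqrt\beta\,n .
\end{equation}
\end{definition}

\noindent{\bf The algorithm.}
In Sections~\ref{sec:alg}--\ref{sec:key} we write $\eta=\hc$. Constants $K\ge1$, $\beta\in(0,1)$ and $C_1$ are chosen in Section~\ref{sec:mainproof}. Set
\[
T=\lceil256/\zeta^2\rceil,\qquad k=p\wedge\lceil Kp\eta/\tau\rceil,\qquad \kappa=2C_1\tau\eta/\beta .
\]
Start from the all-ones weight matrix $M^0\in\R^{n\times p}$. For $t=0,1,\dots,T$:
\begin{enumerate}
\item Put $W=M^t\circ X$ and solve
\begin{equation}\label{eq:reg}
\text{maximize}\quad F_W(Z)-\kappa\norm Z_F^2/n^2\quad\text{subject to}\quad Z\in\M .
\end{equation}
Write the solution as $Z_{ii'}=\ip{y_i,y_{i'}}$.
\item If $F_W(Z)\le1+\zeta\tau\eta/2$, draw a standard Gaussian vector $g$, return $v_i=\sign\ip{y_i,g}$, and stop.
\item Otherwise let $r_j=n^{-1/2}\norm{\sum_iW_{ij}y_i}_2$, and let $J$ index the $k$ largest $r_j$. For $j\in J$, let $z_j$ be the unit vector in the direction of $\sum_iW_{ij}y_i$. Put $z_j=0$ if $j\notin J$ or $r_j=0$. Update
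\[
M^{t+1}_{ij}=M^t_{ij}\big(1-\ip{y_i,z_j}^2\big).
\]
\end{enumerate}
If the loop ends without stopping, return any vector.

Problem \eqref{eq:reg} is a semidefinite program, because $\rho_\tau(\sqrt x)=\max_{0\le h\le1}(2\tau\sqrt{xh}-\tau^2h)$. We analyze exact solutions. Solving to additive accuracy $\tau\eta/n$ changes the inequalities below by $o(\tau\eta)$.

\section{Proof outline for Theorem~\ref{thm:main}}
\label{sec:proof}
We state two lemmas about the clean data and then give the full proof of the theorem. Both lemmas are uniform, so they apply to objects that depend on the adversary.

\begin{lemma}[The criterion on clean data]\label{lem:clean}
With probability at least $1-C/(\zeta^2s^2)-Ce^{-n}$,
\begin{align}
F_{X^0}(uu^T)&\ge1+(2-\zeta/2)\tau\eta,\label{eq:signal}\\
F_{X^0}(Z)&\le1+C\tau\eta\big(\norm Z_F/n+1/s\big)^{1/2}\quad\text{for all }Z\in\M.\label{eq:null}
\end{align}
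\end{lemma}

\begin{lemma}[Squared scores spare the clean data]\label{lem:mask}
Let $\beta\in(0,1)$, $k\in[p]$ and $q=k/p$. With probability at least $1-2e^{-n}$, the following hold for all $\beta$-diffuse $y_1,\dots,y_n$, in any dimension, and all $J\subset[p]$ with $|J|=k$.
\begin{enumerate}
\item[(a)] If $\norm{z_j}_2\le1$ for all $j$, $z_j=0$ for $j\notin J$, and $H_{ij}=\ip{y_i,z_j}^2$, then
\[
\tn{H\circ X^0}\lesssim q\beta^{1/4}\sqrt{\log(e/q)}+q\sqrt{\beta\theta}+\beta^{-1/4}\sqrt{qn/p}.
\]
\item[(b)] $\displaystyle \frac1{k\sqrt n}\sum_{j\in J}\Big\|\sum_iX^0_{ij}y_i\Big\|_2\lesssim1+\sqrt\theta+\beta^{1/4}\sqrt{\log(e/q)}+\sqrt{n/k}$.
\end{enumerate}
\end{lemma}
The square in (a) is essential. With $H_{ij}=\ip{y_i,z_j}$ and $q=1$, aligning $z_j$ with $\sum_iX^0_{ij}y_i$ makes the left side at least of order one, however small $\beta$ is.

\subsection{Proof of Theorem~\ref{thm:main}}
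\label{sec:mainproof}
We work on the events of Lemmas~\ref{lem:clean} and~\ref{lem:mask}. They hold together with probability at least $1/2$ when $s_0,n_0$ are large.

\noindent{\bf Step 1: choice of constants.}
By Lemma~\ref{lem:orders}, $p\eta/\tau\asymp ns^2/(\omega\tau^2)$, which exceeds $1$ for large $n$. Therefore $1\wedge(K\eta/\tau)\le q\le2K\eta/\tau$. Treating $\theta\le1$ and $\theta\ge1$ separately, the same lemma gives
\[
\log(e/q)\lesssim\tau^2,\qquad q\sqrt\theta\lesssim K\eta,\qquad q\tau^2\lesssim K,\qquad \sqrt{n/p}\asymp\tau\eta/s .
\]
So the bound in Lemma~\ref{lem:mask}(a) is at most
\begin{equation}\label{eq:onemask}
CK\big(\beta^{1/4}+\beta^{-1/4}/s\big)\eta .
\end{equation}

Suppose $k<p$. Then $\eta/\tau<1/K$. For large $K$, this forces $\theta\le1$ and $\tau^2\gtrsim\log K$. Also $n/k\lesssim\theta\tau^2/s^2\lesssim1$. The bound in Lemma~\ref{lem:mask}(b) is then at most $C(1+\beta^{1/4}\tau)$. We fix $K$ so large that, for all sufficiently small $\beta$,
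\begin{equation}\label{eq:K}
k<p\quad\Longrightarrow\quad C(1+\beta^{1/4}\tau)+\tau/K\le\zeta\tau/16 .
\end{equation}
Next we fix $\beta$ small, and then $s_0$ large, so that two further conditions hold: $2^T$ times \eqref{eq:onemask} is at most $\zeta\eta/16$, and \eqref{eq:null} implies
\begin{equation}\label{eq:nulldiff}
F_{X^0}(Z)\le1+\zeta\tau\eta/8\qquad\text{whenever }\norm Z_F^2\le\beta n^2 .
\end{equation}
Finally, take $n_0\ge2/\beta$, and take $C_1$ such that \eqref{eq:null} gives $F_{X^0}\le1+(C_1-4)\tau\eta$ on $\M$.

\noindent{\bf Step 2: the signal survives.}
Let $\Gamma=X-X^0$, and measure the remaining corruption by
\[
\mu_t:=\frac{\norm{M^t\circ\Gamma}_1}{p\sqrt n}.
\]
The weights stay in $[0,1]$, so $\mu_t\le\mu_0\le2\ve\sqrt n\le(1-\zeta)\eta$.

We show by induction that every solution of \eqref{eq:reg} is $\beta$-diffuse. Suppose this holds before round $t$. Write $y^\ell_i,z^\ell_j$ for the vectors of round $\ell$. Expanding the product,
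\[
M^t_{ij}-1=\sum_{\emptyset\ne L\subset\{0,\dots,t-1\}}(-1)^{|L|}\Big\langle\bigotimes_{\ell\in L}y_i^\ell,\ \bigotimes_{\ell\in L}z_j^\ell\Big\rangle^2 .
\]
The vectors $\bigotimes_{\ell\in L}y_i^\ell$ are $\beta$-diffuse, since tensoring with unit vectors cannot increase absolute inner products. At most $k$ of the vectors $\bigotimes_{\ell\in L}z_j^\ell$ are nonzero. Lemma~\ref{lem:mask}(a) therefore applies to each term. With $W^0:=M^t\circ X^0$, we obtain
\begin{equation}\label{eq:close}
\tn{W^0-X^0}\le\zeta\eta/16,\qquad \tn{W-X^0}\le(1-15\zeta/16)\eta .
\end{equation}
Together with \eqref{eq:lip} and \eqref{eq:signal}, this gives
\begin{equation}\label{eq:margin}
F_W(uu^T)\ge1+\zeta\tau\eta .
\end{equation}
It also gives $F_W\le1+(C_1-2)\tau\eta$ on $\M$, and $F_W(I)\ge1-2\tau\eta$ because $F_{X^0}(I)=1$. Comparing the solution $Z$ with $I$ in \eqref{eq:reg},
\[
\norm Z_F^2/n^2\le C_1\tau\eta/\kappa+1/n\le\beta .
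\]
This completes the induction.

\noindent{\bf Step 3: each update removes corruption.}
Suppose round $t$ does not stop. By \eqref{eq:nulldiff} and \eqref{eq:close}, $F_{W^0}(Z)\le1+\zeta\tau\eta/4$. Define $r_j^0$ as $r_j$, with $W^0$ in place of $W$. Convexity of $\rho_\tau$ yields
\begin{equation}\label{eq:gain}
\frac{\zeta\tau\eta}4\le F_W(Z)-F_{W^0}(Z)\le\frac2p\sum_j(r_j\wedge\tau)(r_j-r^0_j)_+ .
\end{equation}
If $j\notin J$, then $k<p$ and $r_j$ is at most the average of $r_{j'}$ over $j'\in J$. By \eqref{eq:close}, that average exceeds the left side of Lemma~\ref{lem:mask}(b) by at most $\eta/q\le\tau/K$. So $r_j\le\zeta\tau/16$ by \eqref{eq:K}. Since $p^{-1}\sum_j|r_j-r_j^0|\le\mu_t\le\eta$, the markers outside $J$ contribute at most $\zeta\tau\eta/8$ to \eqref{eq:gain}.

For $j\in J$ we have $\sqrt n\,r_j=\sum_iW_{ij}\ip{y_i,z_j}$ and $\sqrt n\,r^0_j\ge\sum_iW^0_{ij}\ip{y_i,z_j}$. Hence, by the Cauchy--Schwarz inequality,
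\[
\frac{\zeta\eta}{16}\le\frac1{p\sqrt n}\sum_{i,j}M^t_{ij}|\Gamma_{ij}|\,|\ip{y_i,z_j}|\le\sqrt{\mu_t(\mu_t-\mu_{t+1})}.
\]
Thus $\mu_t-\mu_{t+1}\ge\zeta^2\eta/256$. As $\mu_0<\eta$, the algorithm stops after fewer than $T$ updates.

\noindent{\bf Step 4: the output.}
At the final round, the derivative of the objective \eqref{eq:reg} at $Z$ in the direction $uu^T-Z$ is nonpositive. By \eqref{eq:margin}, the stopping rule and the concavity of $F_W$,
\[
\frac{\zeta\tau\eta}2\le F_W(uu^T)-F_W(Z)\le\frac{2\kappa}{n^2}\ip{Z,uu^T-Z}\le\frac{2\kappa}{n^2}u^TZu .
\]
So $u^TZu/n^2\ge\zeta\beta/(8C_1)$. The rounding satisfies $\E_g\,vv^T=\frac2\pi\arcsin Z$, with $\arcsin$ applied entrywise. Moreover $\arcsin Z\succeq Z$, because $\arcsin$ has nonnegative Taylor coefficients. Therefore $\E\ov(v)\ge\zeta\beta/(8\pi C_1)$. \qed

\section{Proof of key lemmas for Theorem~\ref{thm:main}}
\label{sec:key}
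Let $\Xi=X^0-um^T$. Given $u$ and $m$, its entries are independent, centered, bounded by $2$, and have variance at most $1$. We use the standard Facts~\ref{fact:convex} and~\ref{fact:op} from the appendix.

\subsection{Proof of Lemma~\ref{lem:clean}}
The variable $F_{X^0}(uu^T)$ is an average of $p$ independent copies of $\rho_\tau(S)$, and
\[
\Var\rho_\tau(S)\le\E S^4\wedge4\tau^2\E S^2\lesssim1+\theta\lesssim n .
\]
Since $p\tau^2\eta^2\asymp ns^2$, inequality \eqref{eq:signal} follows from \eqref{eq:dual} and Chebyshev's inequality.

For \eqref{eq:null}, condition on $u$ and $m$. With probability at least $1-Ce^{-n}$,
\[
\norm{\Xi m}_2\lesssim\sqrt{np\gamma},\qquad \norm\Xi_2^2/p\le1+C\big(\sqrt{n/p}+n/p\big)\le1+C\theta/s .
\]
For $Z\in\M$ we have $\tr Z=n$, $\norm{Zu}_2\le n^{3/2}$ and $u^TZu\le n\norm Z_F$. Hence
\[
\frac{\ip{X^0X^{0T},Z}}{np}=\frac{\norm m_2^2\,u^TZu+2\ip{Zu,\Xi m}+\ip{\Xi\Xi^T,Z}}{np}\le1+x,\qquad x:=C\theta\Big(\frac{\norm Z_F}n+\frac1s\Big).
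\]
The function $\varphi(t)=\rho_\tau(\sqrt t)$ is increasing, concave and subadditive, with $\varphi(1)=1$. By Jensen's inequality,
\[
F_{X^0}(Z)\le\varphi(1+x)\le1+\big(x\wedge2\tau\sqrt x\big).
\]
Use the first term of the minimum if $\theta\le1$, and the second if $\theta\ge1$. Since $\tau\eta\asymp\omega$, this proves \eqref{eq:null}. \qed

\subsection{Proof of Lemma~\ref{lem:mask}}
Condition on $u$ and $m$. In part (a), the mean $um^T$ contributes at most $bq\sqrt{\beta\theta}$, by \eqref{eq:lip} and \eqref{eq:diffuse}. For the noise, we first prove a bound over a finite class and then round arbitrary vectors into that class.

\noindent{\bf A finite class.}
Let $d=\lceil1/\beta\rceil$. Fix $J$ and vectors $\sigma_i,\tilde\sigma_i\in\{\pm d^{-1/2}\}^d$ for $i\in[n]$. Put
\[
\Delta=\frac1{n^2}\sum_{i,i'}\big(\ip{\sigma_i,\sigma_{i'}}^2+\ip{\tilde\sigma_i,\tilde\sigma_{i'}}^2\big),\qquad
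A_j=\sum_i\Xi_{ij}\sigma_i\tilde\sigma_i^T,\qquad R=\Big(\sum_{j\in J}\norm{A_j}_2^2\Big)^{1/2}.
\]
In the expansion of $\E\tr(A_jA_j^TA_jA_j^T)$, only terms whose four indices are paired survive. The three pairings give
\[
\ip{\sigma_i,\sigma_{i'}}^2,\qquad\ip{\tilde\sigma_i,\tilde\sigma_{i'}}^2,\qquad\ip{\sigma_i,\sigma_{i'}}^2\ip{\tilde\sigma_i,\tilde\sigma_{i'}}^2,
\]
each with a bounded coefficient. So $\E\norm{A_j}_2^4\lesssim n^2\Delta$, and $\E R\lesssim\sqrt{kn}\,\Delta^{1/4}$.

For $\xi\in\R^n$ and unit vectors $x,\tilde x$, the Cauchy--Schwarz inequality and \eqref{eq:diffuse} give
\[
\sum_i\xi_i\ip{\sigma_i,x}\ip{\tilde\sigma_i,\tilde x}\le\norm\xi_2\sqrt n\,\Delta^{1/4}.
\]
Thus $R$ is a convex function of $\Xi$ with Lipschitz constant $\sqrt n\Delta^{1/4}$. There are at most $4^{nd}(e/q)^k$ choices of $(\sigma,\tilde\sigma,J)$. By Fact~\ref{fact:convex}, with probability at least $1-e^{-n}$, all of them satisfy
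\begin{equation}\label{eq:R}
R^2\lesssim n\sqrt\Delta\,\big(k\log(e/q)+nd\big).
\end{equation}

\noindent{\bf Rounding.}
Fix $\Xi$ satisfying \eqref{eq:R}. By the definition of $\tn\cdot$, we must bound
\[
\Sigma:=\sum_{j\in J}\sum_i\Xi_{ij}\ip{y_i,z_j}^2\ip{v_i,h_j}
\]
for arbitrary unit vectors $v_i,h_j$. For a unit vector $y$ and a standard Gaussian vector $g$, we have $\E[\sign\ip{y,g}\,\ip{z,g}]=\sqrt{2/\pi}\,\ip{y,z}$. Take independent standard Gaussian vectors $g_0$ and $g_\ell,\tilde g_\ell$ for $\ell\in[d]$. Set
\begin{align*}
\sigma_i&=d^{-1/2}\sign\ip{v_i,g_0}\big(\sign\ip{y_i,g_\ell}\big)_{\ell\le d},&
x_j&=d^{-1/2}\ip{h_j,g_0}\big(\ip{z_j,g_\ell}\big)_{\ell\le d},\\
\tilde\sigma_i&=d^{-1/2}\big(\sign\ip{y_i,\tilde g_\ell}\big)_{\ell\le d},&
\tilde x_j&=d^{-1/2}\big(\ip{z_j,\tilde g_\ell}\big)_{\ell\le d}.
\end{align*}
Let $\E_g$ denote expectation over these Gaussian vectors. Since $\E_g\norm{x_j}_2^2\norm{\tilde x_j}_2^2\le1$,
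\[
\Sigma=(\pi/2)^{3/2}\,\E_g\sum_{j\in J}x_j^TA_j\tilde x_j\lesssim\sqrt{k\,\E_gR^2}.
\]
Because $|\frac2\pi\arcsin t|\le|t|$, we have $\E_g\ip{\sigma_i,\sigma_{i'}}^2\le\ip{y_i,y_{i'}}^2+1/d$, and likewise for $\tilde\sigma$. Hence $\E_g\Delta\le4\beta$. Now \eqref{eq:R} gives
\[
\frac{\Sigma}{p\sqrt n}\lesssim\frac{\beta^{1/4}}p\sqrt{k\big(k\log(e/q)+n/\beta\big)},
\]
which proves (a).

\noindent{\bf Part (b).}
The mean contributes at most $b\sqrt\theta$. Let $R_J$ be the supremum of $\norm{U^T\Xi_J}_F$ over matrices $U$ with $\beta$-diffuse rows, where $\Xi_J$ consists of the columns in $J$. By Fact~\ref{fact:op},
\[
\E R_J\le\sqrt n\,\E\norm{\Xi_J}_2\lesssim\sqrt n(\sqrt n+\sqrt k).
\]
Also $R_J$ is convex and $\beta^{1/4}\sqrt n$-Lipschitz, by \eqref{eq:diffuse}. Apply Fact~\ref{fact:convex} with $t^2=k\log(e/q)+n$ and take a union bound over $J$. The noise contributes at most $R_J/\sqrt{kn}$ to the left side of (b), and the claim follows. \qed

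\section{Conclusion}
\label{sec:concl}
In the symmetric model, the tolerable rate of genotyping errors is governed by two one-dimensional transport costs: that of restoring the null law of a marker's contrast, and that of restoring its variance. Semidefinite programming with an entrywise filter reaches the second cost exactly, with a data size $np$ of the same order as in the error-free problem.

Three questions remain open. We have determined the statistical threshold only up to a constant when $n\gamma\to0$. Our sharp constants require allele frequencies centered at $1/2$ and a known law of effects. Finally, Theorem~\ref{thm:hard} says nothing once $s^2\ge n$, where fourth moments may let efficient algorithms pass $\ec$.

\appendix
\section{Preliminary results}
\begin{fact}[{\cite[Theorem 6.10]{BLM13}}]\label{fact:convex}
If $f$ is a convex $L$-Lipschitz function of independent variables bounded by $2$, then $\PP(f>\E f+CLt)\le e^{-t^2}$ for all $t>0$.
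\end{fact}

\begin{fact}\label{fact:op}
If $\Xi\in\R^{n\times k}$ has independent centered entries bounded by $2$, then for all $t>0$, with probability at least $1-2e^{-t}$,
\[
\norm{\Xi\Xi^T-\E\Xi\Xi^T}_2\lesssim\sqrt{k(n+t)}+n+t .
\]
\end{fact}
Fact~\ref{fact:op} is Bernstein's inequality applied on a $1/4$-net of the sphere; see \cite[Section 4.6]{Ver18}.

\begin{lemma}\label{lem:maj}
Let $0\le m\le1/2$ and $0\le\ell\le(n-1)/2$. Let $U$ be a sum of $n-1$ independent signs, of which $\ell$ have mean $-m$ and the others have mean $m$. Take $\sign0=0$. Then $\E\sign U\ge0$. If $\ell\le n/4$, then $\E\sign U\gtrsim1\wedge m\sqrt n$. If $\ell=0$, then also $\E\sign U\lesssim1\wedge m\sqrt n$.
\end{lemma}
\begin{proof}
Write $U=U_1+U_2$, where $U_1$ sums $n-1-2\ell$ signs of mean $m$ and $U_2$ is symmetric. Given $|U_1|=t$, the sign of $U_1$ has mean $\tanh(t\artanh m)$. Hence
\[
\E\sign U=\sum_{t>0}\PP(|U_1|=t)\,\tanh(t\artanh m)\,\PP(-t<U_2\le t)\ge0 .
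\]
If $\ell\le n/4$, then $\PP(U_1\ge2\sqrt n)\ge c$, by comparison with fair signs and the central limit theorem. Also $\PP(|U_2|<2\sqrt n)\ge3/4$. This gives the lower bound. If $\ell=0$, the sum is at most $1\wedge2m\E|U_1|\le1\wedge2m(\sqrt n+nm)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:orders}}
The likelihood ratio of $S$ to $S_0$ at $t$ is $\E[(1-m_1^2)^{n/2}\cosh(\sqrt n\,t\artanh m_1)]$. It increases with $|t|$, which proves the domination. Under a monotone coupling,
\[
\E\rho_\tau(S)-\E\rho_\tau(S_0)\le2\tau\hs .
\]
Since $\E\rho_\tau(S_0)=1-\E(|S_0|-\tau)_+^2$, identity \eqref{eq:dual} gives the last claim of the lemma.

For $m\ge0$, the derivative of $\E(|S|\mid m_1=m)$ in $m$ is $\sqrt n\,\E\sign U$, with $\ell=0$ in Lemma~\ref{lem:maj}. Therefore $\hs\asymp\E(nm_1^2\wedge\sqrt n|m_1|)$. This expectation lies between $\theta/(1\vee b\sqrt\theta)$ and $\omega$.

Put $\theta'=(n-1)\gamma$. The definition of $\tau$ says that $\E(S^2-\tau^2)_+=\theta'$. Hence $\hc\le\theta/(2\tau)$, and clearly $\hc\le\E|S|\le\sqrt{1+\theta}$. Hoeffding's inequality gives
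\begin{equation}\label{eq:tail}
\PP(|S|>b\sqrt\theta+t)\le2e^{-t^2/2}.
\end{equation}
So for $\tau_1=C\sqrt{\theta+\log(e+1/\theta)}$ with $C$ large, $\E[S^2;|S|>\tau_1]\le\theta'/2$. It follows that $\tau\le\tau_1$, and that
\[
\theta'/2\le\E\big[(S^2-\tau^2)_+;\,|S|\le\tau_1\big]\le2\tau_1\hc .
\]
It remains to identify the order of $\tau$. If $\theta\le1$, then $\tau^2\lesssim\log n$, and
\[
\theta\ge\PP(|S_0|\ge\tau+1)\ge ce^{-C\tau^2}.
\]
With $1\le\tau\le\tau_1$, this gives $\tau^2\asymp\log(e+1/\theta)$. If $\theta\ge1$, then $\E S^4\lesssim\theta^2$, so $\PP(S^2\ge\theta/4)\ge c$ by the Paley--Zygmund inequality. Thus $1\ge c(\tau^2\wedge\theta/4)$. With $\tau^2\le\tau_1^2\lesssim\theta$, this gives $\tau\asymp1$. \qed

\section{The lower bounds}
Both attacks use one operation. Given a clean column $x$ with contrast $S$, choose a random target $S'$ in the support of $S_0$, with $|S'|\le|S|$ and $SS'\ge0$. The conditional law of $|S'|$ depends only on $|S|$. Then flip $\sqrt n(|S|-|S'|)/2$ entries, chosen uniformly among those with $u_ix_i=\sign S$. The new column is $u\circ y$, where $y$ is exchangeable, symmetric, independent of $u$, and has sum $\sqrt nS'$. We do this independently for every marker.

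In both attacks $\E S'^2=1$, so $\E(|S|-|S'|)^2\le\E S^2-\E S'^2\le\theta$. Let $\eta$ be $\hs$ or $\hc$, and suppose $\E(|S|-|S'|)\le(1+\zeta/2)\eta$. By Chebyshev's inequality and Lemma~\ref{lem:orders}, the fraction of flipped entries exceeds $(1+\zeta)\eta/(2\sqrt n)$ with probability at most
\begin{equation}\label{eq:budget}
\frac{4\theta}{\zeta^2p\eta^2}\lesssim\frac{\theta\tau^2}{\zeta^2ns^2}\lesssim\frac{\gamma+1/n}{\zeta^2s^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stat}(a)}
By stochastic domination, we can take $S'$ distributed as $S_0$. Then $\E(|S|-|S'|)=\hs$ and $y$ is uniform. The modified matrix is therefore independent of $u$, and any estimator applied to it has $\E\ov(v)=1/n$. The adversary makes this modification if it fits the budget, and does nothing otherwise. Now apply \eqref{eq:budget}. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
Constants here may also depend on $\zeta,\delta,\theta_1$. We write $\Lambda$ for a factor of the form $C(\log n)^C$.

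\noindent{\bf The rule, and part (a).}
Clipping all large contrasts to one value would leak information through the parity of a column. We therefore flip entries in pairs. If $|S|\le\tau$, put $S'=S$. Otherwise let $h$ be the smallest number of the form $|S|-4i/\sqrt n$, with $i\ge0$ an integer, that is at least $\tau$. Let $l=h-4/\sqrt n$. Choose $|S'|\in\{l,h\}$ so that $\E(S'^2\mid S)=\tau^2$. Then $\E S'^2=1$. For $|S|>\tau$,
\[
\E(|S|-|S'|\mid S)=|S|-h+\frac{h^2-\tau^2}{h+l}\le\Big(1+\frac4{\sqrt n}\Big)(|S|-\tau).
\]
Part (a) now follows from \eqref{eq:budget}.

\noindent{\bf Reduction of part (b).}
Let $e_k$ be the $k$th elementary symmetric polynomial in $n$ variables. Put
\[
\psi_k=e_k\Big/\sqrt{\tbinom nk},\qquad a_k=\E\psi_k(y),\qquad
\chi(\sigma)=\sum_{k=1}^na_k^2\,\frac{e_k(\sigma)}{\binom nk}.
\]
Given $u$, a corrupted column has density $L_u(x)=1+\sum_{k\ge1}a_k\psi_k(u\circ x)$ with respect to the uniform law. Moreover $\E_Q(L_u-1)(L_{u'}-1)=\chi(u\circ u')$. Expand $dP/dQ=\E_u\prod_jL_u(x_j)$ into orthogonal components indexed by sets of markers. This gives, for uniform $\sigma\in\{-1,1\}^n$,
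\begin{equation}\label{eq:ld}
\sup_{f\in\mathcal L_D}\frac{(\E_Pf-\E_Qf)^2}{\Var_Qf}=\sum_{t=1}^D\binom pt\,\E\chi(\sigma)^t .
\end{equation}

\noindent{\bf The coefficients.}
By symmetry, $a_k=0$ for odd $k$. Since $\psi_2$ is proportional to $S'^2-1$, also $a_2=0$. Since $|S'|\le\tau+1\lesssim\sqrt{\log n}$, Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_ka_k^2\le\max_{t:\,\PP(S'=t)>0}\frac1{\PP(S_0=t)}\le n^{C}.
\end{equation}
Let $\Pi=\prod_iy_i$. The rule does not change $\Pi$, and $\psi_{n-k}=\Pi\psi_k$. In particular $|a_n|=\E m_1^n\le2^{-n}$.

Fix an even $k\ge2$. By Newton's identities, $\psi_k$ is a polynomial of degree $k$ in the contrast, with coefficients bounded in terms of $k$ only. Before corruption, the mean of $\psi_k$ is $\binom nk^{1/2}\E m_1^k\lesssim\theta$, and the mean of $\psi_{n-k}$ is exponentially small. Corruption changes either mean by at most
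\[
C\,\E\big[(|S|-\tau)_+(1+|S|)^k\big]\le\Lambda\theta,
\]
where we split at $|S|=\log n$ and used \eqref{eq:tail} and $\hc\le\theta$. Hence
\begin{equation}\label{eq:ak}
|a_k|+|a_{n-k}|\le\Lambda\theta\qquad\text{for each fixed }k\ge2 .
\end{equation}

We need more for $a_{n-2}$. Up to a bounded factor and an exponentially small error, it equals $\E[\Pi(S^2-\tau^2)_+]$. Let $t_1<t_2<\cdots$ be the nonnegative lattice values of $S$, and put $G_i=\PP(S=t_i)(t_i^2-\tau^2)_+$. Extend $G$ by zero after the last value. The sign $\Pi$ alternates along the $t_i$. The ratio of consecutive binomial probabilities, with $|m_1|\lesssim n^{-1/2}$, gives
\[
G_{i+1}\ge G_i\big(1-C(1+t_i)/\sqrt n\big).
\]
The sequence $G$ starts and ends at zero, so
\[
\Big|\sum_i(-1)^iG_i\Big|\le\sum_i|G_i-G_{i+1}|=2\sum_i(G_i-G_{i+1})_+\lesssim\frac{\E[(1+|S|)(S^2-\tau^2)_+]}{\sqrt n}.
\]
The negative values are treated in the same way. Therefore
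\begin{equation}\label{eq:an2}
|a_{n-2}|\le\Lambda\theta/\sqrt n .
\end{equation}

\noindent{\bf Moments of $\chi$.}
Let $r=|\sum_i\sigma_i|/n$ and $\bar r=r+n^{-1/2}$. Cauchy's estimate for the polynomial $\prod_i(1+z\sigma_i)$ on the circle $|z|=x$ gives $|e_k(\sigma)|\le x^{-k}\exp(nrx+nx^2/2)$. Take $x=(k/n)/(r\vee\sqrt{k/n})$ and use $\binom nk\ge(n/k)^k$. Then
\[
|e_k(\sigma)|\Big/\tbinom nk\le\Big(5\big(r\vee\sqrt{k/n}\big)\Big)^k .
\]
The left side is also at most $1$, and is unchanged when $k$ is replaced by $n-k$. Moreover $(25k/n)^{k/2}$ decreases for $k\le n/100$. So for each fixed $\ell$,
\[
|e_k(\sigma)|\Big/\tbinom nk\le C_\ell\,\bar r^{\,\ell}\qquad\text{whenever }\ell\le k\wedge(n-k)\le n/100 .
\]
Let $\chi_{\rm mid}$ be the part of $\chi$ with $k\wedge(n-k)>n/100$. By \eqref{eq:pars}, \eqref{eq:ak}, \eqref{eq:an2} and $\bar r^2\ge1/n$, for each fixed $\ell\ge4$,
\[
|\chi|\le\Lambda\theta^2\bar r^4+C_\ell n^C\bar r^{\,\ell}+4^{-n}+|\chi_{\rm mid}| ,
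\]
where the exponent $C$ is that of \eqref{eq:pars} and does not depend on $\ell$.

We have $|\chi_{\rm mid}|\le n^C$, and by orthogonality $\E\chi_{\rm mid}^2\le n^{2C}e^{-cn}$. Hence $\norm{\chi_{\rm mid}}_{L^t}\le n^Ce^{-cn/(2t)}$ for $t\ge1$. Also $\norm{\bar r^{\,\ell}}_{L^t}\le C_\ell(t/n)^{\ell/2}$. Recall that $t\le D\le n^{1-\delta}$ and $\theta\ge n^{1-a}$. For a large enough constant $\ell$, we conclude that
\[
\norm\chi_{L^t}\le\Lambda\theta^2t^2/n^2 .
\]
Since $p\theta^2\asymp ns^2$, the right side of \eqref{eq:ld} is at most $\sum_{t=1}^D(\Lambda s^2t/n)^t=o(1)$. This proves (b).

\noindent{\bf Part (c).}
Split the markers into two halves. In each half, apply an independent uniform signed permutation to the rows, run the estimator, and undo the signed permutation. The outputs $v,v'$ are independent given $u$. Under $P$, symmetry gives
\[
\E(vv^T\mid u)=(1-\lambda)I+\lambda uu^T,\qquad \lambda=\frac{n\,\E\ov(v)-1}{n-1}\ge\frac c2 .
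\]
So $\E\ip{v,v'}^2/n^2\ge c^2/4$. Under $Q$ this expectation is $1/n$. The event $\ip{v,v'}^2/n^2\ge c^2/8$ therefore has probability at least $c^2/8$ under $P$, and $O(1/n)$ under $Q$. \qed

\section{Additional proofs}
\subsection{Proof of Theorem~\ref{thm:stat}(b) and (c)}
For $v\in\{-1,1\}^n$, put $G_W(v)=\norm{W^Tv}_1/(p\sqrt n)$. This is $1$-Lipschitz in $W$ for the norm $\tn\cdot$. One flip changes it by at most $2/(p\sqrt n)$. By the bounded differences inequality and a union bound,
\begin{equation}\label{eq:unif}
\max_v\big|G_{X^0}(v)-\E(G_{X^0}(v)\mid u,m)\big|\lesssim\sqrt{n/p}=\omega/s,
\end{equation}
both in expectation and with probability at least $1-e^{-n}$.

\noindent{\bf Part (c).}
We may assume that $v$ differs from $u$ in $n\err(v)\le n/2$ places. Change these signs one at a time. The $(\ell+1)$st change lowers the conditional mean of $|\sum_iv_iX^0_{ij}|$ by $2|m_j|\,\E\sign U$, with $U$ as in Lemma~\ref{lem:maj} for the bias $|m_j|$. Hence, for every fixed $v$,
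\[
\E\big(G_{X^0}(u)-G_{X^0}(v)\mid u,m\big)\gtrsim\frac{\err(v)}p\sum_j\big(nm_j^2\wedge\sqrt n|m_j|\big)\gtrsim\omega\err(v).
\]
The last step requires $\norm m_2^2\ge p\gamma/2$, which fails with probability at most $C/p\le C/s^2$. A maximizer of $G_X$ satisfies $G_{X^0}(u)-G_{X^0}(v)\le4\ve\sqrt n$. Combining these bounds with \eqref{eq:unif} proves (c).

\noindent{\bf Part (b).}
Now write $\eta=\hs$ and $g_0=\E|S_0|$. Constants may depend on $\theta_0$, so that $1+\sqrt\theta\lesssim\eta$. For a probability measure $\nu$ on $\{-1,1\}^n$, put
\[
G_W(\nu)=\int G_W(v)\,d\nu(v),\qquad Z(\nu)=\int vv^T\,d\nu(v).
\]
Run the algorithm of Section~\ref{sec:alg} with $k=p$, $\kappa=2C_1\eta/\beta$, and the following three steps.
\begin{enumerate}
\item Maximize $G_W(\nu)-\kappa\norm{Z(\nu)}_F^2/n^2$ over $\nu$.
\item If $G_W(\nu)\le g_0+\zeta\eta/4$, return $v\sim\nu$.
\item Otherwise update the weights as before, using the vectors $y_i,z_j\in L^2(\nu)$ given by $y_i(v)=v_i$ and $z_j(v)=\sign\ip{v,w_j}$.
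\end{enumerate}

We first replace Lemma~\ref{lem:clean}. By Chebyshev's inequality, $G_{X^0}(u)\ge g_0+(1-\zeta/4)\eta$ with probability at least $1-C/(\zeta^2s^2)$. The Berry--Esseen bound in Wasserstein distance gives
\[
\E(G_{X^0}(v)\mid u,m)\le g_0+b\sqrt\theta\,|\ip{u,v}|/n+C/\sqrt n .
\]
With \eqref{eq:unif}, it follows that for all $\nu$,
\[
G_{X^0}(\nu)\le g_0+C\eta\big((\norm{Z(\nu)}_F/n)^{1/2}+1/s+n^{-1/2}\big).
\]
The bound of Lemma~\ref{lem:mask}(a), with $q=1$, is at most $C(\beta^{1/4}+\beta^{-1/4}/s)\eta$. Choose $\beta$, and then $s_0,n_0$, so that $2^T$ times this bound is at most $\zeta\eta/16$, and so that $G_{X^0}(\nu)\le g_0+\zeta\eta/16$ whenever $\norm{Z(\nu)}_F^2\le\beta n^2$.

As in Step 2 of Section~\ref{sec:mainproof}, \eqref{eq:close} holds as long as all earlier solutions are diffuse. Then $G_W(u)\ge g_0+\zeta\eta/2$, and $0\le G_W\le C_1\eta$ for a suitable $C_1$. Comparison with the uniform measure, for which $Z=I$, shows that the current solution is $\beta$-diffuse as well.

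If a round does not stop, then
\[
\frac{\zeta\eta}8\le G_W(\nu)-G_{W^0}(\nu)\le\frac1{p\sqrt n}\sum_{i,j}M^t_{ij}\Gamma_{ij}\ip{y_i,z_j}\le\sqrt{\mu_t(\mu_t-\mu_{t+1})}.
\]
So there are fewer than $T$ updates. At the final round, optimality in the direction of the point mass at $u$ gives $\zeta\eta/4\le2\kappa\,u^TZ(\nu)u/n^2$. Hence $\int\ov(v)\,d\nu\ge\zeta\beta/(16C_1)$, on an event of probability at least $1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
We may assume $s\ge1$. Let $B=I-\one\one^T/n$, $Y^0=BX^0$, $\Xi=X^0-\E X^0$ and $\bar u=Bu/2$. Then $u_i\bar u_i\ge w_0$ and $Y^0=\bar u(\mu^{(1)}-\mu^{(2)})^T+B\Xi$. By Fact~\ref{fact:op},
\[
Y^0Y^{0T}=p\gamma\,\bar u\bar u^T+V_1B+N,\qquad
\E\norm N_2\lesssim n\sqrt{p\gamma}+\sqrt{np}+n+|V_1-V_2|\lesssim\frac{np\gamma}s+|V_1-V_2|.
\]
The entries of $Y$ and $Y^0$ lie in $[-1,1]$, and $\norm{Y-Y^0}_1\le2\ve np$. Taking traces above, we get $|\hat V-V_1|\lesssim p\gamma+\norm N_2+\ve p$. So, uniformly over $Z\in\M$,
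\begin{equation}\label{eq:H}
\Phi(Z):=\frac{\ip{Y^0Y^{0T}+\hat V\one\one^T/n,\,Z}}{np}=\frac\gamma n\,\bar u^TZ\bar u+\frac{V_1}p+O\Big(\frac{\norm N_2}p+\gamma+\ve\Big).
\end{equation}
Since $\rho_\tau(t)=t^2-(|t|-\tau)_+^2$, inequality \eqref{eq:lip} shows that the objective \eqref{eq:hsdp} is at most $\Phi(Z)+4\tau\ve\sqrt n$. At $uu^T$ it is at least $\Phi(uu^T)-4\tau\ve\sqrt n-\Theta$, where
\[
\Theta=\frac1p\sum_j\big(|S_j|-\tau\big)_+^2,\qquad S_j=n^{-1/2}\sum_iu_iY^0_{ij}.
\]
We have $|\E S_j|\le b\sqrt\theta$. Hoeffding's inequality and the choice of $\tau$ then give $\E\Theta\lesssim\alpha\theta$.

A solution $\hat Z$ thus satisfies $\Phi(uu^T)-\Phi(\hat Z)\le\Theta+8\tau\ve\sqrt n$. Put $x=1-u^T\hat Zu/n^2$. Every term $1-u_iu_{i'}\hat Z_{ii'}$ is nonnegative, so, as in \cite{Zhou23},
\[
\frac\gamma n\,\bar u^T(uu^T-\hat Z)\bar u\ge w_0^2\,\theta x .
\]
With \eqref{eq:H}, this bounds $\E x$ by the expression in the theorem.

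Finally, let $\phi$ be a unit leading eigenvector of $\hat Z$. Its eigenvalue is at least $n(1-x)$, so the other eigenvalues sum to at most $nx$. Hence $\ip{\phi,u}^2/n\ge1-2x$, and $\err(v)\le\min_\pm\norm{\phi\pm u/\sqrt n}_2^2\le4x$. \qed

\end{document}
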